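\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{caution}{Caution}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{^{\top}}

\title{Exact Inference on the Sharpe Ratio\\ under Conditional Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the expected returns of $p$ assets are linear in $m$ features, the squared
signal-noise ratio of the Markowitz portfolio is a population Hotelling-Lawley
trace. For Gaussian errors with unknown covariance and fixed features, a
randomization of the sample trace is constructed whose law is exactly
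noncentral $F$, with the population trace as its only unknown. It gives exact
confidence intervals for all $m$, $p$ and sample sizes $n\ge m+p+1$. The
statistic is shown to be optimal: it reproduces the power of every test whose
power depends only on the trace. This extends the theorems of Hsu and Simaika to
the multivariate analysis of variance. No such statistic exists for the effect
sizes of Wilks, Pillai or Roy. For random Gaussian features with unknown mean
and covariance, the least favorable case is found, giving an interval with exact
confidence coefficient. Intervals that need no randomization, and extensions to
heteroskedasticity and hedging, are also given.
\end{abstract}

\section{Introduction}

Suppose that, given an observed $m$-vector of features $f$, the returns of $p$
assets have mean $Bf$ and covariance $\Sigma$. The conditional Markowitz
portfolio is $\Sigma^{-1}Bf$. Its squared signal-noise ratio (the population
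analogue of the squared Sharpe ratio), averaged over the features, is
\begin{equation}\label{eq:zeta}
\zeta^2=\tr\left(B\T\Sigma^{-1}B\,\Gamma_f\right),\qquad \Gamma_f=\Ex\, ff\T .
\end{equation}
This number measures what a set of trading signals is worth. Pav identified it
as the population Hotelling-Lawley trace of the multivariate general linear
hypothesis (MGLH), and derived a normal limit for its estimate. He noted that
the MGLH statistics resemble noncentral $F$ or chi-square variables more than
normal ones, and left the matter for later study. \cite{pav}

With one constant feature and Gaussian returns, the theory is complete. The
squared sample Sharpe ratio is a multiple of Hotelling's $T^2$. Its law is
noncentral $F$ with the single unknown $n\zeta^2$, and exact tests and intervals
follow. \cite{grs,muirhead} Simaika proved that the $T^2$ test is the most
powerful of all tests whose power depends on that parameter alone, as Hsu did
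for the univariate analysis of variance. \cite{simaika,hsu}

With several assets and several features this theory breaks down, because the
law of the sample trace depends on each of $\min(m,p)$ population roots and not
only on their sum. \cite{constantine} Practice has relied on $F$ and chi-square
approximations. \cite{muller,shieh,steyn} Some finite-sample inequalities are
known. Eaton and Perlman showed that the power of the Hotelling-Lawley test is
Schur-convex in the square roots of the population roots, and it was recently
proved that the sample roots increase stochastically with each population
root. \cite{eaton,mono} Neither result removes the unwanted roots.

Here I show that they can be removed exactly. From the sample roots one draws a
random number $S$, and
\[
S\;\sim\;\frac{\chi^2_{mp}(n\zeta_n^2)}{\chi^2_{n-m-p+1}},
\]
where $\zeta_n^2$ is \eqref{eq:zeta} evaluated at the observed features
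(Theorem~\ref{thm:F}). When $n\ge m+p+2$, the usual sample trace is the
conditional mean of $S$. When $m=1$ no randomization takes place and $S$ is
Hotelling's statistic, up to scale.

The statistic $S$ contains all the information that can be freed from the
nuisance parameters (Theorem~\ref{thm:opt}). Among the four common MGLH effect
sizes, the signal-noise ratio is the only one for which any such information
exists (Theorem~\ref{thm:others}). Finally, when the features are Gaussian and
$\Gamma_f$ is unknown, $S$ gives a sharp finite-sample interval for $\zeta^2$
itself (Theorem~\ref{thm:random}). With monthly data and an annual signal-noise
ratio of one, these intervals are at most about four percent longer than the
asymptotic ones in large samples.

Several of the tools are old. The Wishart identity used for Theorem~\ref{thm:F}
comes from the theory of unbiased estimation. \cite{ghurye}
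Lemma~\ref{lem:product} is a form of Williamson's result that products of
multiply monotone functions are multiply monotone, and the operation it defines
is a generalized convolution of Kucharczak-Urbanik type.
\cite{williamson,kucharczak} A proof is included, since the explicit form is
needed. The method of comparing tails by locating a mode is taken from work on
sums of gamma variables. \cite{bock,szekely} The closest recent work is that of
Tamano, on exact pivots for polynomial functions of a Gaussian covariance
matrix, such as the total variance. \cite{tamano} The parameter $\zeta^2$
involves the mean and the inverse covariance, and is not of that kind.

\section{The randomized trace}

\subsection{Canonical form}

Let $f_t$ be the features observed before the returns $x_t$, for $t=1,\dots,n$.
Assume that, given the whole sequence of features, the $x_t$ are independent
with law $\mathcal N(Bf_t,\Sigma)$, and that
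$\hat\Gamma_f=\frac1n\sum_t f_tf_t\T$ is invertible. Let $\hat B$ be the least
squares estimate, put $Z=\sqrt n\,\hat\Gamma_f^{1/2}\hat B\T$, and let $E$ be the
residual sum of squares matrix. Given the features, $(Z,E)$ is sufficient. It has
the following form, with $\nu=n-m$ and $M=\sqrt n\,\hat\Gamma_f^{1/2}B\T$.

\begin{definition}[Canonical pair]
The $m\times p$ matrix $Z$ has mean $M$ and independent Gaussian rows of
covariance $\Sigma$. The matrix $E\sim W_p(\nu,\Sigma)$ is independent of $Z$.
Both $M$ and $\Sigma\succ0$ are unknown. The \emph{noncentrality} is
$\delta=\tr(M\Sigma^{-1}M\T)$. The \emph{sample roots}
$\theta_1\ge\dots\ge\theta_p\ge0$ are the eigenvalues of $E^{-1}Z\T Z$, and
$T=\sum_i\theta_i$ is the Hotelling-Lawley trace.
\end{definition}

In the portfolio problem $\delta=n\zeta_n^2$, where
$\zeta_n^2=\tr(B\T\Sigma^{-1}B\hat\Gamma_f)$. Every MGLH reduces to a canonical
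pair in the usual way. \cite[Chapter 10]{muirhead} Throughout we assume
$\nu\ge p+1$, and write
\[
r=\frac{\nu-p-1}{2}\ge 0 .
\]
We read $x_+^0$ as the indicator of $x>0$.

\subsection{A product formula}

\begin{lemma}[Product formula]\label{lem:product}
Let $\theta_1\ge\dots\ge\theta_p\ge0$ with $\theta_1>0$. There is a unique
probability measure $K_\theta$ on $(0,\infty)$ such that
\begin{equation}\label{eq:product}
\int(1-ts)_+^r\,K_\theta(ds)=\prod_{i=1}^p(1-t\theta_i)_+^r,\qquad t\ge0 .
\end{equation}
It is supported on $[\theta_1,\infty)$ and is measurable in $\theta$. If $r>0$
and $\theta_2>0$, it has a component with positive density on all of
$(\theta_1,\infty)$.
\end{lemma}

\begin{proof}
Let $V\sim\mathrm{Beta}(1,r)$, with $V=1$ if $r=0$. If $S$ is independent of $V$
and has law $K_\theta$, the left side of \eqref{eq:product} is $\Pr(V/S>t)$. The
characteristic function of $\log V$ is
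$\Gamma(1+iu)\Gamma(r+1)/\Gamma(r+1+iu)$, which has no zeros. So
\begin{equation}\label{eq:cancel}
\text{the law of $V/S$ determines the law of $S$,}
\end{equation}
and uniqueness follows.

If $r=0$ or there is only one nonzero root, take the point mass at $\theta_1$.
Now let $r>0$, and consider two roots $\theta_1\ge\theta_2>0$. Put
$c=1-\theta_2/\theta_1$. We claim that, for a function $g>0$,
\begin{equation}\label{eq:abel}
y^r(c+\theta_2y)^r=c^ry^r+\int_0^y(y-z)^r g(z)\,dz,\qquad y>0 .
\end{equation}
If $c=0$, a positive multiple of $z^{r-1}$ will do. If $c>0$, take
\[
g(z)=r(r+1)\,\theta_2\,c^{r-1}\,{}_2F_1\!\left(1-r,\,r+2;\,2;\,-\theta_2z/c\right).
\]
The coefficient of $z^{k-1}$ in $g$ is
$\binom rk c^{r-k}\theta_2^k\,(r+1)_k/(k-1)!$, and
\[
\int_0^y(y-z)^rz^{k-1}dz=\frac{(k-1)!}{(r+1)_k}\,y^{r+k}.
\]
Thus \eqref{eq:abel} holds for small $y$ by the binomial series, and for all
$y>0$ by analyticity. Pfaff's transformation shows that $g$ is positive: for
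$x\ge0$,
\[
{}_2F_1(1-r,r+2;2;-x)=(1+x)^{-r-2}\,{}_2F_1\!\left(1+r,r+2;2;\tfrac{x}{1+x}\right)>0 .
\]
For $t<1/\theta_1$, put $y=1/\theta_1-t$ and $z=1/\theta_1-1/s$ in
\eqref{eq:abel}, and multiply by $\theta_1^r$. This gives \eqref{eq:product} for
the measure with
\begin{equation}\label{eq:two}
\text{mass $c^r$ at $\theta_1$,\quad and density }\;
\theta_1^r\,s^{-r-2}\,g\!\left(\tfrac1{\theta_1}-\tfrac1s\right)\text{ on }s>\theta_1 .
\end{equation}
For $t\ge1/\theta_1$ both sides vanish, and $t=0$ shows that the total mass is
one.

For general $p$, set $S_1=\theta_1$ and draw $S_j$ from the two-root measure for
$(S_{j-1},\theta_j)$. By induction the law of $S_p$ satisfies
\eqref{eq:product}. The positive density created at the second step survives,
since each later step leaves a point $s>\theta_1$ in place with probability
$(1-\theta_j/s)^r>0$.
\end{proof}

\begin{definition}[Randomized trace]
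Given $(Z,E)$ with sample roots $\theta$, let $S$ be a draw from $K_\theta$.
\end{definition}

\subsection{Exact distribution}

\begin{theorem}\label{thm:F}
Let $q=\tr(Z\Sigma^{-1}Z\T)$. Then $q/S$ is independent of $Z$ and has the law
$\chi^2_{\nu-p+1}$. Consequently, for all $M$ and $\Sigma$,
\begin{equation}\label{eq:F}
\frac{\nu-p+1}{mp}\,S\;\sim\;F(mp,\;\nu-p+1;\;\delta),
\end{equation}
the noncentral $F$ distribution with noncentrality $\delta$.
\end{theorem}

\begin{proof}
Condition on $Z$, and write $H=Z\T Z$. The right side of \eqref{eq:product}
equals $\det(E-tH)^r/\det(E)^r$ when $E-tH\succ0$, and is zero otherwise. The
Wishart density is $C\det(E)^r\exp(-\frac12\tr\Sigma^{-1}E)$. So, with $V$ as in
the proof of Lemma~\ref{lem:product},
\[
\Pr(V/S>t\mid Z)=\int_{E\succ tH}C\det(E-tH)^r e^{-\frac12\tr\Sigma^{-1}E}\,dE
=e^{-tq/2},
\]
by the shift $E\mapsto E+tH$. Hence $V/S\sim\chi^2_2/q$, given $Z$. But the
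product of $V$ and an independent $\chi^2_{2r+2}$ is $\chi^2_2$. By
\eqref{eq:cancel}, $1/S\sim\chi^2_{2r+2}/q$ given $Z$, and $2r+2=\nu-p+1$.
Finally, $q\sim\chi^2_{mp}(\delta)$.
\end{proof}

Let $\mathcal F_\delta$ be the distribution function of $S$. It is continuous,
and decreases in $\delta$. This immediately gives confidence intervals.

\begin{corollary}\label{cor:ci}
The set $\{\delta\ge0:\ \alpha_2\le\mathcal F_\delta(S)\le1-\alpha_1\}$ is an
interval. It covers the true $\delta$ with probability exactly
$1-\alpha_1-\alpha_2$, for every $M$ and $\Sigma$.
\end{corollary}

The next lemma relates $S$ to the usual trace, and gives a quick way to draw it.

\begin{lemma}[Moments and sampling]\label{lem:moments}
If $r>0$ then $\Ex[S\mid Z,E]=T$. If $r>1$ then
\begin{equation}\label{eq:var}
\operatorname{Var}(S\mid Z,E)=\frac{2\left(T^2-\sum_i\theta_i^2\right)}{\nu-p-3}.
\end{equation}
If $r$ is an integer, let $U_{ij}$ be independent uniforms on $(0,1)$, for
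$i\le p$ and $j\le r$. Then one may take $S$ to be the maximum of $\theta_1$ and
the $(r+1)$th largest of the numbers $\theta_i/U_{ij}$ (zero if there are too
few).
\end{lemma}

\begin{proof}
Call the two sides of \eqref{eq:product} $\Phi(t)$. The product form gives
$\Phi'(0)=-rT$ and $\Phi''(0)=r^2T^2-r\sum_i\theta_i^2$. The quotient
$(1-(1-ts)_+^r)/t$ lies between $0$ and $\max(r,1)s$, and tends to $rs$ as
$t\downarrow0$. Fatou's lemma shows that the mean is finite, and dominated
convergence shows that it is $T$. For $r>1$, the same argument applied to
$((1-ts)_+^r-1+rts)/t^2$ gives $r(r-1)\int s^2K_\theta(ds)=\Phi''(0)$, and so
\eqref{eq:var}.

Let $r$ be an integer and $t<1/\theta_1$. The number of pairs with
$\theta_i/U_{ij}\ge1/t$ has generating function $z\mapsto\Phi(t(1-z))$. The
proposed variable is below $1/t$ exactly when this number is at most $r$, which
has probability $\sum_{k\le r}(-t)^k\Phi^{(k)}(t)/k!$. If $1/t$ is not an atom of
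$K_\theta$, differentiating the left side of \eqref{eq:product} turns this sum
into
\[
\int_{s<1/t}\sum_{k\le r}\binom rk(ts)^k(1-ts)^{r-k}K_\theta(ds)
=K_\theta\bigl((0,1/t)\bigr).\qedhere
\]
\end{proof}

If $r$ is a half-integer, one can sample from \eqref{eq:two}, or give up one
residual degree of freedom.

\begin{caution}
The draw must be made once. Two analysts with the same data will report
different intervals, to the extent measured by \eqref{eq:var}.
Corollary~\ref{cor:fixed} avoids this at the price of a longer interval.
\end{caution}

\section{Optimality}

\subsection{Tests whose power depends only on the trace}

A test is a measurable function $\varphi(Z,E)$ with values in $[0,1]$. By
sufficiency this covers randomized tests based on the full data. No invariance is
assumed.

\begin{theorem}\label{thm:opt}
Suppose the power of $\varphi$ depends on $(M,\Sigma)$ only through $\delta$.
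Then there is a measurable $\psi$ with values in $[0,1]$ such that
\begin{equation}\label{eq:rep}
\varphi(Z,E)=\Ex[\psi(S)\mid Z,E]\quad\text{almost everywhere.}
\end{equation}
Conversely, the power of every such test depends only on $\delta$. Moreover:
\begin{enumerate}
\item Among these tests, the one that rejects for large $S$ is uniformly most
powerful at its level for $\delta\le\delta_0$ against $\delta>\delta_0$. The
same holds for small $S$ and the reversed hypotheses.
\item If $\min(m,p)\ge2$ and $\nu\ge p+2$, such a test that takes only the values
$0$ and $1$ has constant power.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\beta(\delta)$ be the power, and let $g_\Sigma(Z)$ be the integral of
$\varphi(Z,\cdot)$ against $W_p(\nu,\Sigma)$. For each $Z$ this is continuous in
$\Sigma$.

\emph{Step 1: conditional power is a function of $q$.}
Average $g_I$ over all rotations of $Z\in\mathbb R^{mp}$. The result has the form
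$g(\|Z\|^2)$, and $\Ex\,g(\chi^2_{mp}(\delta))=\beta(\delta)$. So for each
$\Sigma$, the two sides of
\begin{equation}\label{eq:g}
g_\Sigma(Z)=g\left(\tr Z\Sigma^{-1}Z\T\right)
\end{equation}
have the same mean for all $M$. By completeness of the Gaussian location family,
\eqref{eq:g} holds for almost every $Z$.

By Fubini's theorem there is a pair $(Z,\Sigma)$ with $Z\ne0$ such that
\eqref{eq:g} holds at $(Z,\Sigma/t)$ for almost every $t>0$. Hence $g$ has a
version continuous on $(0,\infty)$, which we adopt. By Fubini's theorem and
continuity, almost every $Z$ now satisfies \eqref{eq:g} for \emph{all} $\Sigma$.

\emph{Step 2: pass to rank one.}
Choose such matrices $Z_k$ converging to the matrix with a one in position
$(1,p)$ and zeros elsewhere. Along a subsequence, $\varphi(Z_k,\cdot)$ converges
weak-$*$ in $L^\infty$ to some $\varphi_0$ with values in $[0,1]$. Then
\begin{equation}\label{eq:rankone}
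\Ex_\Sigma\,\varphi_0(E)=g\left((\Sigma^{-1})_{pp}\right)\quad\text{for all }\Sigma .
\end{equation}

\emph{Step 3: remove the remaining nuisance parameters.}
Let $A$ consist of all entries of $E$ other than the last diagonal one. Use the
coordinates $(A,e)$, where $e=1/(E^{-1})_{pp}$, and put
$v=1/(\Sigma^{-1})_{pp}$. Then $e\sim v\chi^2_{\nu-p+1}$, independently of $A$.
\cite[Theorem 3.2.10]{muirhead} For fixed $v$, the laws of $A$ form an
exponential family with sufficient statistic $A$, whose natural parameters (the
corresponding entries of $\Sigma^{-1}$) fill an open set. So $A$ is complete, and
\eqref{eq:rankone} gives
\[
\Ex\,\varphi_0\left(A,\,v\chi^2_{\nu-p+1}\right)=g(1/v)
\]
for almost every fixed $A$. Choose one $A$ for which this holds at all rational
$v>0$, and so by continuity at all $v>0$. Put $\psi(s)=\varphi_0(A,1/s)$. Then
$g(q)=\Ex\,\psi(q/\chi^2_{\nu-p+1})$ for all $q>0$.

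By Theorem~\ref{thm:F}, $\psi(S)$ has power $\beta(\delta)$. Since $(Z,E)$ is
complete for $(M,\Sigma)$, this proves \eqref{eq:rep}. The converse is
Theorem~\ref{thm:F}. Part 1 follows because the noncentral $F$ family has
monotone likelihood ratio in $\delta$. \cite{lehmann}

For part 2, $\int\psi\,dK_\theta\in\{0,1\}$ for almost every sample. By the last
assertion of Lemma~\ref{lem:product}, $\psi$ is then almost everywhere constant
on $(\theta_1,\infty)$. As $\theta_1$ is arbitrarily small with positive
probability, $\psi$ is almost everywhere constant.
\end{proof}

For $m=1$ and $\delta_0=0$, part 1 is Simaika's theorem, and for $p=1$ and
$\delta_0=0$ it is Hsu's. Part 2 explains why the classical statistics could not
have had the property \eqref{eq:F}. Under its hypotheses, no function of $(Z,E)$
has a law that varies with $\delta$ and with nothing else.

\subsection{The other MGLH effect sizes}

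Let $\omega_1\ge\omega_2\ge\dots$ be the eigenvalues of $\Sigma^{-1}M\T M$, so
that $\delta=\sum_i\omega_i$. Up to one-to-one transformations, the population
versions of the statistics of Roy, Pillai and Wilks are
\begin{equation}\label{eq:effects}
\omega_1,\qquad \sum_i\frac{\omega_i}{n+\omega_i},\qquad
\prod_i\left(1+\frac{\omega_i}{n}\right).
\end{equation}
Randomization does not help with any of these.

\begin{theorem}\label{thm:others}
Let $\min(m,p)\ge2$. If the power of a test depends on $(M,\Sigma)$ only through
one of the quantities \eqref{eq:effects}, then it is constant.
\end{theorem}

\begin{proof}
It suffices to take $\Sigma=I$. The power is the Gaussian convolution of a
function with values in $[0,1]$. So it extends to an entire function $\beta(M)$
with $|\beta(M)|\le\exp(\|\operatorname{Im}M\|^2/2)$. Write $\beta(z_1,z_2)$ for
its value when the only nonzero entries of $M$ are $M_{11}=z_1$ and
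$M_{22}=z_2$. By evenness, $\beta(z,0)=\beta_0(z^2)$ with $\beta_0$ entire. Every
small real $M$ has the same effect size as some matrix of rank at most one. So,
by analyticity, it is enough to show that $\beta_0$ is constant.

\emph{Roy.} We have $\beta(z_1,z_2)=\beta_0(z_1^2)$ for real $z_1>z_2>0$, and
hence everywhere. By symmetry it also equals $\beta_0(z_2^2)$.

\emph{Pillai.} We have $\beta(z,z)=\beta_0(2nz^2/(n-z^2))$ for small real $z$,
and hence for all complex $z\ne\pm\sqrt n$. Letting $z\to\sqrt n$ shows that
$\beta_0$ is bounded near infinity. Liouville's theorem applies.

\emph{Wilks.} We have $\beta(z_1,z_2)=\beta_0(z_1^2+z_2^2+z_1^2z_2^2/n)$
everywhere. Given any complex $y$, take $z_2$ real and
$z_1^2=(y-z_2^2)/(1+z_2^2/n)$. As $z_2\to\infty$ we have $z_1^2\to-n$, so
$|\beta_0(y)|\le e^{n/2}$. Liouville's theorem applies again.
\end{proof}

\section{Random covariates}

So far the target has been $\zeta_n^2$. Now suppose that the $f_t$ are
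independent draws from a Gaussian law with unknown mean and covariance, and with
$\Gamma_f$ invertible. The covariance may be singular, so one feature may be an
intercept. Let $\mu$ and $\Xi$ be the mean and covariance of
$y_t=\Sigma^{-1/2}Bf_t$. Then
\[
\zeta^2=\|\mu\|^2+\tr\Xi,\qquad \delta=\sum_{t=1}^n\|y_t\|^2 .
\]
The law of $S$ is now a mixture of the laws $\mathcal F_\delta$. It depends on
$(\mu,\Xi)$, and we seek the worst case for a given $\zeta$. Put
\[
a=\frac{mp}2,\qquad b=\frac{n-m-p+1}2,\qquad h=\frac n2 ,
\]
and let $G_x$ denote a gamma variable of shape $x$ and unit scale.

\begin{definition}[Reference law]
Let $\mathcal G_\zeta$ be the distribution function of
$\chi^2_{2a}(\zeta^2\chi^2_n)/\chi^2_{2b}$. Equivalently, it is that of
$G_{a+N}/G_b$, where $N$ is negative binomial with shape $h$ and mean $h\zeta^2$,
and numerator and denominator are independent.
\end{definition}

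By Theorem~\ref{thm:F}, this is the law of $S$ when $\mu=0$ and $\Xi$ has rank at
most one. For $p=1$ it is Fisher's law of $R^2/(1-R^2)$, with $R$ the multiple
correlation coefficient. \cite{fisher} It increases stochastically with $\zeta$.

\begin{theorem}\label{thm:random}
Suppose $mp\ge4$, $n\ge m+p+24$, and $\alpha_1,\alpha_2\le0.1$. For all $B$,
$\Sigma$, and Gaussian laws of the features,
\[
\Pr\left(\mathcal G_\zeta(S)>1-\alpha_1\right)\le\alpha_1,\qquad
\Pr\left(\mathcal G_\zeta(S)<\alpha_2\right)\le\alpha_2 ,
\]
with equality when $\mu=0$ and $\operatorname{rank}\Xi\le1$. Thus the interval
$\{\zeta\ge0:\ \alpha_2\le\mathcal G_\zeta(S)\le1-\alpha_1\}$ has confidence
coefficient exactly $1-\alpha_1-\alpha_2$.
\end{theorem}

The constants $24$ and $0.1$ have not been optimized. The theorem rests on two
lemmas, whose proofs are in the Appendix along with the standard facts
(L1)--(L3) on log-concavity.

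\begin{lemma}[Tail comparison]\label{lem:tails}
Let $b>1$ and $h\ge3$, and define
\[
s_-=\frac{a+(h-3)\zeta^2}{b},\qquad s_+=\frac{a+1+(h+2)\zeta^2}{b-1}.
\]
Then $\Pr(S\le s)\le\mathcal G_\zeta(s)$ for $s\le s_-$, and
$\Pr(S>s)\le1-\mathcal G_\zeta(s)$ for $s\ge s_+$.
\end{lemma}

\begin{lemma}[A quantile bound]\label{lem:quantile}
If $X$ has a log-concave density with mean zero and variance one, its $0.9$
quantile exceeds $\sqrt{0.58}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
By Lemma~\ref{lem:tails}, it suffices to show that
$1-\mathcal G_\zeta(s_+)\ge0.1$ and $\mathcal G_\zeta(s_-)\ge0.1$. Under the
reference law, $S>s$ means $D=G_{a+N}-sG_b>0$. We have $a\ge2$, $b\ge12.5$ and
$h\ge14$. Since $G_{a+N}$ is the sum of independent $G_{a-1}$ and $G_{1+N}$, the
variable $D$ is log-concave by (L1) and (L2). Its mean and variance are
\[
\Ex D=a+h\zeta^2-sb,\qquad \sigma^2=W+s^2b,\quad\text{where}\quad
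W=a+2h\zeta^2+h\zeta^4 .
\]
At $s=s_+$ the mean is $-(1+2\zeta^2+s)$. As $(1+2\zeta^2)^2\le W/2$, the
Cauchy-Schwarz inequality gives
\[
(\Ex D)^2\le\left(\tfrac12+\tfrac1b\right)\sigma^2\le0.58\,\sigma^2 .
\]
At $s=s_-$ the mean is $3\zeta^2$. As $b\le h$, we have
$\sigma^2\ge\zeta^4(h+(h-3)^2/h)\ge22\zeta^4$, and again
$(\Ex D)^2\le0.58\,\sigma^2$. Apply Lemma~\ref{lem:quantile} to
$(D-\Ex D)/\sigma$ in the first case, and to its negative in the second.
\end{proof}

\subsection{Intervals without randomization}

One can use the ordinary trace $T$ if quantiles are replaced by expected
shortfalls.

\begin{corollary}\label{cor:fixed}
Let $\nu\ge p+2$. Let $L$ be $\mathcal F_\delta$ for fixed features, or
$\mathcal G_\zeta$ for Gaussian features. For $0<\alpha<1$, let $e_\alpha^+$ and
$e_\alpha^-$ be the means of $L$ conditional on its upper and lower $\alpha$
tails. Then
\[
\Pr(T\ge e_\alpha^+)\le\alpha,\qquad \Pr(T\le e_\alpha^-)\le\alpha .
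\]
\end{corollary}

\begin{proof}
Let $\phi$ be convex and of linear growth. By Lemma~\ref{lem:moments} and
Jensen's inequality, $\Ex\phi(T)\le\Ex\phi(S)$. Also
$\Ex\phi(S)\le\int\phi\,dL$. This is an equality for fixed features, and follows
from Lemma~\ref{lem:path} for Gaussian features, because the sequence
$v_k=\Ex\phi(G_{a+k}/G_b)$ is convex. Let $x$ be the $1-\alpha$ quantile of $L$,
and take $\phi(s)=(s-x)_+$. Then $\int\phi\,dL=\alpha(e_\alpha^+-x)$, and
Markov's inequality gives the first bound. The second is symmetric.
\end{proof}

Both tail means increase with the parameter, so these bounds can be inverted to
give a conservative confidence interval.

\section{Extensions}

Each extension consists of forming a canonical pair whose noncentrality is a
known multiple of the parameter of interest. Theorem~\ref{thm:F} and
Corollary~\ref{cor:ci} then apply whenever $\nu\ge p+1$. We make no optimality
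claim for these reductions. The following lemma equalizes noise in the manner of
Scheff\'e's solution of the Behrens-Fisher problem. \cite{scheffe}

\begin{lemma}[General weights]\label{lem:weights}
Let the $n\times p$ matrix $X$ have mean $DB\T$ and independent Gaussian rows of
covariance $\Sigma$, where the known $n\times k$ matrix $D$ has rank $k$. Let $C$
be a known $k\times m$ matrix of rank $m$. Put
\[
P=C\T(D\T D)^{-1}C,\qquad n_*=1/\lambda_{\max}(P),\qquad
j=\operatorname{rank}(I-n_*P)\le m-1 .
\]
If $n-k-j\ge p+1$, one can form a canonical pair with $\nu=n-k-j$ and
$\delta=n_*\tr(C\T B\T\Sigma^{-1}BC)$.
\end{lemma}

\begin{proof}
Write $I-n_*P=LL\T$, where $L$ has $j$ columns. Expressed in an orthonormal basis
of the residual space, the residuals are $n-k$ independent
$\mathcal N(0,\Sigma)$ rows, independent of $\hat B$. Let $R_1$ hold the first
$j$ rows and $R_2$ the rest. Take $Z=\sqrt{n_*}\,C\T\hat B\T+LR_1$ and
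$E=R_2\T R_2$. The covariance across the rows of $Z$ is $n_*P+LL\T=I$.
\end{proof}

\subsection{Known second moment}

If $\Gamma_f$ is known, take $C=\Gamma_f^{1/2}$ and condition on the features.
This gives an exact interval for $\zeta^2$, whatever the marginal law or serial
dependence of the features. If $\hat\Gamma_f\to\Gamma_f$ then $n_*/n\to1$.

\subsection{Conditional heteroskedasticity}

Suppose the conditional covariance of $x_t$ is $w_t^{-2}\Sigma$, for observed
weights $w_t>0$ which are exogenous in the same sense as the features. Apply
Theorem~\ref{thm:F} to the pairs $(w_tx_t,w_tf_t)$. The target is then the sample
average of the conditional squared signal-noise ratio,
$w_t^2f_t\T B\T\Sigma^{-1}Bf_t$.

\subsection{Hedging constraint}

Split the assets into two blocks, and require the portfolio to be conditionally
uncorrelated with the first block. The optimal squared signal-noise ratio is
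\[
\tr\left(B\T\Sigma^{-1}B\Gamma_f\right)-\tr\left(B_1\T\Sigma_{11}^{-1}B_1\Gamma_f\right)
=\tr\left(A\T\Sigma_{22\cdot1}^{-1}A\,\Gamma_f\right),
\]
where $A=B_2-\Sigma_{21}\Sigma_{11}^{-1}B_1$ and
$\Sigma_{22\cdot1}=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. Regress
the second block on the features and the first block, and condition on these
regressors. The coefficient on the features is $A$, and the error covariance is
$\Sigma_{22\cdot1}$. In Lemma~\ref{lem:weights} take $C$ to be $\Gamma_f^{1/2}$
stacked on a block of zeros. This gives an exact interval for the hedged ratio,
at a known $\Gamma_f$ or at $\hat\Gamma_f$.

\begin{caution}
All these results assume Gaussian errors that are independent of the whole
sequence of features. Lagged returns are not admissible features. The results
concern the best attainable signal-noise ratio, and not the ratio attained by an
estimated portfolio.
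\end{caution}

\section{Examples}

\subsection{Small samples}

When $\nu=p+1$ we have $S=\theta_1$. In this one case Roy's largest root is
itself exactly a multiple of a noncentral $F$, at every rank of $M$.

When $p=2$ and $\nu=5$ we have $r=1$. Then $S=\theta_1$ with probability
$1-\theta_2/\theta_1$, and $\Pr(S>s\mid\theta)=\theta_1\theta_2/s^2$ for
$s\ge\theta_1$. The conditional mean is $\theta_1+\theta_2$, as it should be.

\subsection{The cost of exactness}

Fix $m$, $p$ and $\zeta>0$, and let $n\to\infty$. The asymptotic variance of
$\sqrt n\,S$ is $4\zeta^2+2\zeta^4$ under $\mathcal F_{n\zeta^2}$, and
$4\zeta^2+4\zeta^4$ under $\mathcal G_\zeta$. That of $\sqrt n\,T$ is at least
$4\zeta^2$, the contribution of the noise in $Z$. So the intervals of
Corollary~\ref{cor:ci} and Theorem~\ref{thm:random} are asymptotically longer
than the Wald intervals based on $T$ by factors of at most
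\[
\sqrt{1+\zeta^2/2}\qquad\text{and}\qquad\sqrt{1+\zeta^2}.
\]
Here $\zeta$ is in per-period units. For an annual ratio of one, the factors are
$1.021$ and $1.041$ with monthly data, and $1.001$ and $1.002$ with daily data.
At $95\%$ confidence, dispensing with randomization through
Corollary~\ref{cor:fixed} costs a further factor of about $2.34/1.96$.

Pav's conditional Fama-French example has $n=1045$, $p=3$ and $m=2$. \cite{pav}
With those dimensions, $1041\,S/6$ is $F(6,1041;\delta)$. By \eqref{eq:var}, the
standard deviation added by the randomization is at most $T/\sqrt{1037}$, or
about three percent of $T$.

The cost is not always small. When $mp+\delta$ is much larger than $\nu-p$, the
denominator dominates the variation of $S$, and $S$ can be much noisier than $T$.
By Theorem~\ref{thm:opt}, no other statistic free of the nuisance parameters does
better.

\begin{thebibliography}{99}
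\small
\bibitem{barlow} R. E. Barlow and F. Proschan. \emph{Statistical Theory of
Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.
\bibitem{bock} M. E. Bock, P. Diaconis, F. W. Huffer and M. D. Perlman.
Inequalities for linear combinations of gamma random variables.
\emph{Canad. J. Statist.} 15:387--395, 1987.
\bibitem{constantine} A. G. Constantine. The distribution of Hotelling's
generalised $T_0^2$. \emph{Ann. Math. Statist.} 37:215--225, 1966.
\bibitem{eaton} M. L. Eaton and M. D. Perlman. A monotonicity property of the
power functions of some invariant tests for MANOVA. \emph{Ann. Statist.}
2:1022--1028, 1974.
\bibitem{fisher} R. A. Fisher. The general sampling distribution of the multiple
correlation coefficient. \emph{Proc. Roy. Soc. A} 121:654--673, 1928.
\bibitem{ghurye} S. G. Ghurye and I. Olkin. Unbiased estimation of some
multivariate probability densities and related functions.
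\emph{Ann. Math. Statist.} 40:1261--1271, 1969.
\bibitem{grs} M. R. Gibbons, S. A. Ross and J. Shanken. A test of the efficiency
of a given portfolio. \emph{Econometrica} 57:1121--1152, 1989.
\bibitem{hsu} P. L. Hsu. Analysis of variance from the power function
standpoint. \emph{Biometrika} 32:62--69, 1941.
\bibitem{karlin} S. Karlin. \emph{Total Positivity}. Stanford University Press,
1968.
\bibitem{kucharczak} J. Kucharczak and K. Urbanik. Transformations preserving
weak stability. \emph{Bull. Polish Acad. Sci. Math.} 34:475--486, 1986.
\bibitem{lehmann} E. L. Lehmann and J. P. Romano. \emph{Testing Statistical
Hypotheses}, third edition. Springer, 2005.
\bibitem{muirhead} R. J. Muirhead. \emph{Aspects of Multivariate Statistical
Theory}. Wiley, 1982.
\bibitem{muller} K. E. Muller and B. L. Peterson. Practical methods for computing
power in testing the multivariate general linear hypothesis.
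\emph{Comput. Statist. Data Anal.} 2:143--158, 1984.
\bibitem{pav} S. E. Pav. Asymptotic distribution of the Markowitz portfolio.
arXiv:1312.0557, 2013.
\bibitem{scheffe} H. Scheff\'e. On solutions of the Behrens-Fisher problem, based
on the $t$-distribution. \emph{Ann. Math. Statist.} 14:35--44, 1943.
\bibitem{shieh} G. Shieh. Power and sample size calculations for multivariate
linear models with random explanatory variables. \emph{Psychometrika}
70:347--358, 2005.
\bibitem{simaika} J. B. Simaika. On an optimum property of two important
statistical tests. \emph{Biometrika} 32:70--80, 1941.
\bibitem{steyn} H. S. Steyn and S. M. Ellis. Estimating an effect size in one-way
multivariate analysis of variance (MANOVA). \emph{Multivariate Behav. Res.}
44:106--129, 2009.
\bibitem{mono} Stochastic monotonicity of noncentral Wishart eigenvalues.
Preprint, arXiv:2612.44485.
\bibitem{szekely} G. J. Sz\'ekely and N. K. Bakirov. Extremal probabilities for
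Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126:184--202,
2003.
\bibitem{tamano} S. Tamano. Exact ratio pivots for polynomial functions of a
Gaussian covariance matrix. arXiv:2608.20223, 2026.
\bibitem{williamson} R. E. Williamson. Multiply monotone functions and their
Laplace transforms. \emph{Duke Math. J.} 23:189--207, 1956.
\end{thebibliography}

\appendix

\section{Log-concavity}

A variable is called log-concave if its density or mass function is. We use the
following standard facts. \cite{karlin,barlow}
\begin{enumerate}
\item[(L1)] Convolutions of log-concave densities, or of log-concave sequences,
are log-concave. Poisson variables are log-concave, as are gamma and negative
binomial variables of shape at least one.
\item[(L2)] If $N$ is log-concave on the nonnegative integers, then $G_{1+N}$ is
log-concave. A Poisson variable whose random mean has a log-concave density is
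log-concave.
\item[(L3)] A log-concave density has a log-concave survival function. If
$Y\ge0$ has a log-concave density, then $\Ex Y^2\le2(\Ex Y)^2$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
Let $x$ be the $0.9$ quantile and $\lambda$ the hazard rate there. By (L3),
$\Pr(X>x+y)\le0.1e^{-\lambda y}$ for all real $y$. Put $A_1=\Ex(x-X)_+$ and
$A_2=\Ex(X-x)_+$. Then $A_2\le0.1/\lambda$, and
\[
A_1\ge\int_0^{(\log10)/\lambda}\left(1-0.1e^{\lambda y}\right)dy
=\frac{\log10-0.9}{\lambda}.
\]
Hence $A_2\le0.072A_1$, and $x=A_1-A_2\ge0.928A_1$. Apply the moment bound in
(L3) to $|X-x|$, conditionally on each side of $x$:
\[
1+x^2=\Ex(X-x)^2\le\frac{2A_1^2}{0.9}+\frac{2A_2^2}{0.1}\le2.33A_1^2\le2.71x^2 .
\]
So $x>0$ and $x^2\ge1/1.71>0.58$.
\end{proof}

\section{Proofs for random covariates}

Given the features, $S$ has the law of $G_{a+N}/G_b$, with $N$ Poisson of mean
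$\delta/2$. Averaging over the features, and writing $w=z-1$, the generating
function of $N$ is
\begin{equation}\label{eq:pgf}
\Pi(z)=\det(I-w\Xi)^{-h}\exp\left(hw\,\mu\T(I-w\Xi)^{-1}\mu\right).
\end{equation}
Let $\xi_i$ be the eigenvalues of $\Xi$, and $\mu_i$ the coordinates of $\mu$ in
an eigenbasis. Let $\gamma_\xi(z)=1/(1-w\xi)$ be the generating function of a
geometric variable $J_\xi$ with mean $\xi$. Then
\begin{equation}\label{eq:factor}
\Pi=\prod_i\gamma_{\xi_i}^h\,\exp\left(hw\mu_i^2\gamma_{\xi_i}\right).
\end{equation}
Each exponential factor is the generating function of a compound Poisson
variable.

\begin{lemma}[Path to the reference law]\label{lem:path}
There is a piecewise smooth path from $(\mu,\Xi)$ to a pair with $\mu=0$ and
$\operatorname{rank}\Xi\le1$, along which $\zeta$ is constant, with the following
property. For any sequence $v_k$ of at most linear growth, the derivative of
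$\Ex v_N$ along the path is a nonnegative combination of terms
\[
\Ex\left[v_{\tilde N+2}-2v_{\tilde N+1}+v_{\tilde N}\right],\qquad
\tilde N=N+J_\xi+J'_{\xi'} .
\]
Here the three summands are independent, $\xi$ and $\xi'$ are eigenvalues of the
current $\Xi$, and the coefficients do not depend on $v$.
\end{lemma}

\begin{proof}
First follow $(\sqrt{1-\tau}\,\mu,\ \Xi_\tau)$, where
$\Xi_\tau=\Xi+\tau\mu\mu\T$ and $0\le\tau\le1$. Differentiating \eqref{eq:pgf}
gives
\[
\partial_\tau\log\Pi=h(1-\tau)\,w^2\left(\mu\T(I-w\Xi_\tau)^{-1}\mu\right)^2 .
\]
The mean is now zero. Next, for each $j>1$ in turn, raise the largest eigenvalue
$\xi_1$ and lower $\xi_j$ at unit speed, until $\xi_j=0$. Then
\[
\partial_\tau\log\Pi=h(\xi_1-\xi_j)\,w^2\,\gamma_{\xi_1}\gamma_{\xi_j}.
\]
In both cases $\partial_\tau\Pi$ is a nonnegative combination of terms
$w^2\Pi\gamma_\xi\gamma_{\xi'}$, and the factor $w^2=(z-1)^2$ produces the second
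difference. All these functions are analytic on a fixed disc of radius greater
than one, which justifies differentiating $\Ex v_N$ term by term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
Fix $s>0$ and put $u=s/(1+s)$. Take $v_k=\Pr(G_{a+k}>sG_b)$, so that
$\Pr(S>s)=\Ex v_N$. The recurrence for the incomplete beta function gives
$v_{k+1}-v_k=c(a+k)$, where
\[
c(j)=\frac{\Gamma(b+j)}{\Gamma(j+1)\Gamma(b)}\,u^j(1-u)^b,\qquad
\frac{c(j+1)}{c(j)}=\frac{u(b+j)}{j+1}.
\]
Fix a point on the path and one of the variables $\tilde N$ of
Lemma~\ref{lem:path}. For $x\in\{a,a+1,\dots\}$ define
\[
\Psi(x)=\Ex\,c(x+\tilde N),\qquad R=\frac{\Psi(a+1)}{\Psi(a)} .
\]
The corresponding term of the derivative of $\Pr(S>s)$ has the sign of $R-1$. So
it suffices to prove that
\begin{equation}\label{eq:goal}
R<1\ \Longrightarrow\ s<s_+,\qquad\qquad R>1\ \Longrightarrow\ s>s_- .
\end{equation}

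\emph{Step 1: log-concavity.}
The $i$th factor of \eqref{eq:factor} belongs to a Poisson variable. Its mean is
constant if $\xi_i=0$, and is otherwise $\xi_i(G_{h-1}+G_{1+N'})$ with $N'$
Poisson. By (L1) and (L2), $\tilde N$ is log-concave. The sequence $c$ is
log-concave since $b>1$. By (L1), so is $\Psi$.

\emph{Step 2: tilted means.}
Let $\Ex_x$ denote expectation after reweighting by $c(x+\tilde N)/\Psi(x)$, and
put $\kappa(x)=\Ex_x\tilde N$. Since $c(j+1)/c(j)$ decreases in $j$, we have
$\kappa(x+1)\le\kappa(x)$.

Let $C$ be a log-concave independent summand of $\tilde N$, possibly $\tilde N$
itself. Under $\Ex_x$, the probability that $x+C=j$ is proportional to
$\Pr(C=j-x)$ times a function of $j$ alone. These laws have monotone likelihood
ratio in $x$. Hence
\begin{equation}\label{eq:step}
\Ex_{x+1}C\ge\Ex_xC-1 .
\end{equation}
The recurrence for $c$ gives
\[
\bigl(a+1+\kappa(a+1)\bigr)R=u\bigl(a+b+\kappa(a)\bigr).
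\]
Combining this with $\kappa(a)-1\le\kappa(a+1)\le\kappa(a)$, we find
\begin{equation}\label{eq:R}
R<1\ \Longrightarrow\ s(b-1)<a+1+\kappa(a),\qquad
R>1\ \Longrightarrow\ sb>a+\kappa(a).
\end{equation}
It remains to bound $\kappa(a)$. Write $\Psi_\xi(x)=\Ex\Psi(x+J_\xi)$, and let
$\Psi_{\xi\xi}$ be the result of applying this operation twice. Differentiating
the generating function $\Pi\gamma_\xi\gamma_{\xi'}$ in $z$ gives
\begin{multline}\label{eq:size}
\kappa(a)\Psi(a)=\sum_ih\xi_i\Psi_{\xi_i}(a+1)+\sum_ih\mu_i^2\Psi_{\xi_i\xi_i}(a+1)\\
+\xi\Psi_\xi(a+1)+\xi'\Psi_{\xi'}(a+1).
\end{multline}

\emph{Step 3: the case $R<1$.}
By log-concavity, $\Psi(x)\le\Psi(a)$ for all $x\ge a$. So \eqref{eq:size} gives
$\kappa(a)\le h\zeta^2+\xi+\xi'\le(h+2)\zeta^2$. With \eqref{eq:R}, this proves
the first half of \eqref{eq:goal}.

\emph{Step 4: the case $R>1$.}
We claim that, for every eigenvalue $\eta$ of $\Xi$,
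\begin{equation}\label{eq:claim}
\frac{\Psi_\eta(a+1)}{\Psi(a)}\ge1-\frac1h,\qquad
\frac{\Psi_{\eta\eta}(a+1)}{\Psi(a)}\ge1-\frac3h .
\end{equation}
If $\eta=0$ both ratios equal $R$, so let $\eta>0$. Put
$\rho(x)=\Psi_\eta(x+1)/\Psi(x)$. By \eqref{eq:factor}, $\tilde N$ has an
independent negative binomial summand $C$ with generating function
$\gamma_\eta^h$, and $\Ex_xC=h\eta\rho(x)$. Thus \eqref{eq:step} gives
\begin{equation}\label{eq:rho}
\rho(a+g)\ge\rho(a)-\frac{g}{h\eta},\qquad g=0,1,2,\dots
\end{equation}
The geometric law satisfies
\begin{equation}\label{eq:geo}
(1+\eta)\Psi_\eta(x)=\Psi(x)+\eta\Psi_\eta(x+1).
\end{equation}
At $x=a+1$ this reads $(1+\eta)\rho(a)=R\,(1+\eta\rho(a+1))$. By $R>1$ and
\eqref{eq:rho}, the right side is at least $1+\eta\rho(a)-1/h$. So
$\rho(a)\ge1-1/h$, which is the first claim. At $x=a$, \eqref{eq:geo} then gives
$\Psi_\eta(a)\ge(1-1/h)\Psi(a)$.

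For the second claim, note that
$\Ex[J_\eta\Psi(a+J_\eta)]=\eta\Psi_{\eta\eta}(a+1)$, because
$z\gamma_\eta'=\eta z\gamma_\eta^2$. By \eqref{eq:rho},
\[
\Psi_{\eta\eta}(a+1)=\Ex\left[\rho(a+J_\eta)\Psi(a+J_\eta)\right]
\ge\rho(a)\Psi_\eta(a)-\frac1h\Psi_{\eta\eta}(a+1).
\]
Hence $\Psi_{\eta\eta}(a+1)/\Psi(a)\ge(1-1/h)^2/(1+1/h)\ge1-3/h$, and
\eqref{eq:claim} is proved.

Substituting \eqref{eq:claim} in \eqref{eq:size}, and dropping the last two
terms, gives $\kappa(a)\ge(h-3)\zeta^2$. With \eqref{eq:R}, this proves the
second half of \eqref{eq:goal}.
\end{proof}

\end{document}
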